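# Tensor Completion under Arbitrary Noise: What Coherence Costs an Adaptive Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many adaptively chosen entries are needed to fit an arbitrary $n\times\dots\times n$ tensor of order $T$ within a factor $1+\epsilon$ of the best rank-$r$ tensor of coherence $\mu_0$. For $\mu_0\ge4$, $\epsilon\le1/\log^2(3r)$ and $n\ge\mathrm{poly}(r/\epsilon)$, the answer is
$$\Theta\Big(\min\Big\{n^T,\ \frac{nr}{\epsilon}+\frac{(\mu_0r)^T}{\epsilon^{T/(T-1)}}\Big\}\Big),$$
with constants depending only on $T$. Coherence is thus an additive cost, and its exponent in $1/\epsilon$ decreases with the order. If one mode may be fully coherent, as in the model of Krishnamurthy and Singh, the answer becomes $\Theta(\min\{n^T,\,n(\mu_0r)^{T-1}/\epsilon\})$. We assume nothing about the size or structure of the noise, or about singular values.

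## 1 Introduction

Adaptive sampling lets an algorithm spend a few measurements locating the informative parts of a data set and the rest reading them. Krishnamurthy and Singh [14] used this idea to complete low-rank tensors. Their algorithm tests each slice on a few random entries and looks closely only at slices that fail the test. It needs incoherence in all modes but one.

Their tensor guarantee requires the rank to be exactly $r$. Their noisy guarantee covers matrices with Gaussian noise, which keeps residuals spread out so that a few entries estimate a residual's norm. Real errors can be concentrated. One faulty link corrupts a few latencies, and one failed assay corrupts a few expression levels. No small sample can estimate the norm of such a residual.

One can still hope to explain the data nearly as well as any incoherent low-rank tensor does. We ask what this costs, and in particular how the price of coherence depends on the accuracy. The answer involves an obstruction that is absent without noise. A competing tensor can profit from noise hidden in a small corner, but to reach the corner it must also change every slice through it. Balancing these two effects gives the exponent $T/(T-1)$.

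### 1.1 Contributions

1. We give an adaptive algorithm with a $(1+\epsilon)$ relative-error guarantee for every input tensor. With all modes incoherent, it uses $O(nr/\epsilon)$ samples plus a number independent of $n$.
2. We prove matching lower bounds for all adaptive algorithms, even those whose output has unrestricted rank.
3. We determine the sample complexity with one fully coherent mode. For matrices it is $\Theta(n\mu_0r/\epsilon)$, capped at $n^2$.
4. We show that every passive design needs $\Omega(n(\mu_0r)^{T-1}/\epsilon)$ samples, capped at $n^T$. Adaptivity therefore helps substantially even when every mode is incoherent.

## 2 Related Work

The closest work is [14], which recovers a noiseless tensor from $O(n\mu_0^{T-1}r^{T-1/2}\log r)$ entries. Its matrix bound was improved in [15, 2]. For general matrices with incoherent columns, [15] obtains additive error $\epsilon\|M\|_F$.

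Wang and Singh [18] obtain relative error for matrices. Under Gaussian noise they reach a factor $1+\epsilon$ with $\tilde O(n\mu_0r(r+1/\epsilon)/\epsilon)$ samples. For general inputs with an incoherent top subspace, they select columns within a factor $3(1+\epsilon)$ using $\tilde O(n\mu_0r^2/\epsilon^2)$ samples. Kelner et al. [13] tolerate arbitrary noise under passive sampling, with error amplified by about $r^{3/2}$. Sublinear skeleton decompositions [6, 8] also amplify the error. A $(1+\epsilon)$ guarantee from $\tilde O(nr/\epsilon)$ entries is known for positive semidefinite matrices [1].

For tensors, Zhang [19] and Cai et al. [3] reconstruct from a subtensor and some fibers. Their noisy bounds require the singular values of the sampled blocks to dominate the noise. Cai et al. note that bounds in terms of the optimal approximation error are challenging. Haselby et al. [11] prove noiseless guarantees under rank conditions on the factors. The relative-error algorithms of Song, Woodruff and Zhong [16] read the whole tensor or need additional information about it. We know of no earlier $(1+\epsilon)$ guarantee for tensors from $O(n)$ entries under incoherence alone.

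Our algorithm borrows the test-then-open pattern of [14], length-squared sampling [10], priority sampling [9] and active regression [5]. Lemma 6 adapts projection-cost preservation [7]. One of our lower bounds starts from the block-diagonal tensors of [4, 14].

## 3 Definitions and Preliminaries

Fix $T\ge2$. The symbols $O,\Omega,\Theta,\lesssim$ hide constants depending only on $T$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $P_U$ for orthogonal projection onto $U$. A subspace and an orthonormal basis matrix for it share a symbol.

A mode-$t$ *slice* fixes the $t$th index, and a mode-$t$ *fiber* fixes all the others. The unfolding $B_{(t)}$ has these slices as rows and these fibers as columns. Its column space is the *mode-$t$ subspace* of $B$. Its row space lies in the tensor product of the other mode subspaces. A matrix acts in mode $t$ by multiplying $B_{(t)}$ on the left.

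A *box* is a product of index sets. For a set of entries $G$, $B_G$ is the restriction of $B$, padded with zeros when needed.

Let $\mathcal R$ be either the tensors whose unfoldings all have rank at most $r$, or the closure of the tensors of canonical (CP) rank at most $r$. Both families are closed and are preserved by matrices acting in any mode. Hence:

> **(★)** If $B\in\mathcal R$ and the rows of $B'_{(t)}$ lie in the row space of $B_{(t)}$, then $B'\in\mathcal R$, and its other mode subspaces lie in those of $B$.

The *leverages* of $U\subset\mathbb R^n$ are $\ell_i(U)=\|P_Ue_i\|^2$, and its *coherence* is $\frac{n}{\dim U}\max_i\ell_i(U)$. Leverages multiply under tensor products and can only decrease on passing to a subspace.

**Definition.** Given $r\le k_t\le n_t$, let $\mathcal A$ consist of the $n_1\times\dots\times n_T$ tensors in $\mathcal R$ whose mode-$t$ subspace has leverages at most $k_t/n_t$, for every $t$. For $\epsilon\in(0,1)$, let $N^*$ be the least number of entries with which an adaptive algorithm can guarantee the following. For every input $M$ and every $A\in\mathcal A$, with probability at least $0.9$ its output satisfies
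$$\|M-\hat A\|^2\le(1+\epsilon)\|M-A\|^2. \tag{1}$$

Coherence $\mu_0$ corresponds to $k_t=\mu_0r$, and an unrestricted mode to $k_t=n_t$. The noise $E=M-A$ is arbitrary, but fixed before sampling.

A *sampler* $S$ of rate $q<1$ keeps each row independently with probability $q$ and scales it by $q^{-1/2}$. For $q\ge1$ it is the identity. By independence, matrices with rows $x_i$ and $y_i$ satisfy
$$\mathbb E\|X^\top(S^\top S-I)Y\|^2\le q^{-1}\sum_i\|x_i\|^2\|y_i\|^2. \tag{2}$$

We use two published results.

**Fact A** (matrix Chernoff bound [17]). If $\dim U\le r$ and the leverages of $U$ are at most $q/s$, then with probability at least $1-re^{-s/8}$ we have $\|Su\|^2\ge\|u\|^2/2$ for all $u\in U$.

**Fact B** ([5, Theorem 1.1]). Given a $d$-dimensional subspace $V$ and $\eta\in(0,1)$, a randomized algorithm reads $O(d/\eta)$ coordinates of a vector $y$, chosen using $V$ alone. It returns $\hat y\in V$ with $\mathbb E\|\hat y-P_Vy\|^2\le\eta\|y-P_Vy\|^2$.

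We call this *regression on $V$ with accuracy $\eta$*. It applies to all rows of a matrix at once, at the cost of $O(d/\eta)$ columns.

## 4 Completion under Arbitrary Noise

The algorithm first thins each mode to a size independent of $n_t$ and computes a rough fit. It probes the residual at random entries and *opens* the slices through surprising ones, meaning that it reads them in the thinned tensor. These observations yield an explicit surrogate for the data. The algorithm fits the surrogate and then restores the modes one at a time.

Set
$$K=\prod_tk_t,\qquad \psi=\frac1\epsilon\min\Big\{\epsilon^{-1/(T-1)},\ \min_t\frac{n_t}{k_t}\Big\}.$$
The algorithm also uses the following parameters, which we have not optimized:
$$\gamma=\epsilon^2/r,\qquad \zeta=\epsilon^6/r,\qquad D=r^2/\epsilon^9,\qquad m=r^2/\epsilon^{11}.$$
Call mode $t$ *thinned* if $q_t=mk_t/n_t<1$. Put $m_t=m/2$ in a thinned mode and $m_t=n_t/k_t$ otherwise. Finally, let
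$$\mathbf m=\prod_tm_t,\qquad p=\min\{1,\psi/\mathbf m\},\qquad b=\lceil r^2/(p\epsilon^5)\rceil.$$

**Algorithm 1.**

1. **Thin.** Let $M^{[0]}=M$. Obtain $M^{[t]}$ from $M^{[t-1]}$ by applying a sampler $S_t$ of rate $q_t$ in mode $t$. No entry is read yet.
2. **Rough fit.** Compute an approximation $X$ to $M^{[T]}$ by Lemma 7. Let $R=M^{[T]}-X$.
3. **Explore.**
   - (a) Read a set $\Omega$ containing each entry independently with probability $p$. Give $x\in\Omega$ the priority $R(x)^2/\xi_x$, with independent $\xi_x$ uniform on $(0,1)$. The $b$ entries of highest priority, or all of $\Omega$ if it is smaller, are the *pivots*.
   - (b) Open all slices through pivots. Let $Y_t$ be spanned by the mode-$t$ subspace of $X$ and the mode-$t$ fibers of $R$ through pivots. Open each mode-$t$ slice $i$ with $\ell_i(Y_t)>\epsilon^2\gamma/b$.
   - (c) To *expand* an entry is to open all slices through it. An unexpanded entry is *pending* if it lies in $\Omega$ or in an open slice. Repeat $b$ times: expand a pending entry of largest $|R(x)|$, if there is one.
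   - (d) Among the $b+1$ stages of (c), choose one at which the largest pending $|R(x)|$ is smallest, counting it as $0$ if nothing is pending. Let $F_t$ index the mode-$t$ slices open at that stage.
4. **Surrogate.** Let $Q_t=I-P_{Y_t}$, and let $\Lambda_t$ project onto the coordinates $F_t$. Let $P_t$ project onto the span of $Y_t$ and the eigenvectors of $Q_t\Lambda_tQ_t$ with eigenvalue above $\gamma$. Regress $M^{[T]}$ on the range of $\Pi=\bigotimes_tP_t$ with accuracy $\epsilon^2$, obtaining $\tilde M$.
5. **Trim and fit.** Consider boxes $G$ obtained by deleting at most $D$ indices in each thinned mode, and tensors $B\in\mathcal R$ on $G$ with leverages at most $\zeta$ in each thinned mode. Let $(G,\hat A)$ minimize
$$\mathrm{gap}_G(B)=\|\tilde M_G-B\|^2-\min_{B'\in\mathcal R}\|\tilde M_G-B'\|^2.$$
6. **Lift.** For each thinned mode $t$ in decreasing order, restrict $M^{[t-1]}_{(t)}$ to the columns on which $\hat A_{(t)}$ is defined. Regress its rows on the row space of $\hat A_{(t)}$ with accuracy $\epsilon$, and let the result be the new $\hat A$. Return the final $\hat A$.

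The main result is the following. All proofs are in the appendix.

**Theorem 1.** *Run Algorithm 1 with $\epsilon/C_T$ in place of $\epsilon$, for a suitable constant $C_T$. For every $M$ and every $A\in\mathcal A$, with probability at least $0.95$ it returns $\hat A\in\mathcal R$ satisfying (1) after reading*
$$O\Big(\frac r\epsilon\sum_tn_t+K\big(\psi+\log^2(3r)\big)\Big)+\frac{\Gamma K}{\min_tk_t}$$
*entries, where $\Gamma=(3r/\epsilon)^{O(1)}$.*

With the lower bounds of Section 4.1, this settles the two standard models. In both corollaries, $n_t=n\ge(3r/\epsilon)^{C'_T}$ for a suitable constant $C'_T$, and $\epsilon\le1/\log^2(3r)$.

**Corollary 2** (all modes incoherent). *If every $k_t=\mu_0r$ with $\mu_0\ge4$, then*
$$N^*=\Theta\Big(\min\Big\{n^T,\ \frac{nr}\epsilon+\frac{(\mu_0r)^T}{\epsilon^{T/(T-1)}}\Big\}\Big).$$

**Corollary 3** (one coherent mode). *If $k_T=n$ and every other $k_t=\mu_0r$ with $\mu_0\ge1$, then*
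$$N^*=\Theta\big(\min\{n^T,\ n(\mu_0r)^{T-1}/\epsilon\}\big).$$

In Corollary 2, coherence is free as long as $(\mu_0r)^T\le nr\epsilon^{1/(T-1)}$. Mode-by-mode regression would suggest reading a grid with $\mu_0r/\epsilon$ indices per mode. That has the right size for matrices and is too large for $T\ge3$.

The guarantee also recovers the signal. Expanding (1) gives $\|\hat A-A\|^2\le2\langle E,\hat A-A\rangle+\epsilon\|E\|^2$. Hence $\|\hat A-A\|\le2\nu+\sqrt\epsilon\|E\|$, where $\nu\le\|E\|$ is the largest inner product of $E$ with a unit tensor whose unfoldings have rank at most $2r$. In particular, recovery is exact when $E=0$.

These results concern sample complexity. Step 5 is an exhaustive search, and we make no claim about its running time; best low-rank tensor approximation is NP-hard even with full access [12]. The other steps take polynomial time.

The exponent $T/(T-1)$ comes from the next inequality. It says that an incoherent tensor cannot put much energy on a few entries without putting far more on the slices through them.

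**Lemma 4** (corner inequality). *Let $U_t$ have leverages at most $1/m_t$, and put $\mathbf m=\prod_tm_t$. For each $t$, let $B^t$ be a tensor whose mode-$t$ slices lie in $\bigotimes_{s\ne t}U_s$, and let $\beta_t(i)$ be the squared norm of the $i$th such slice. For any set $c$ of entries in a box $I_1\times\dots\times I_T$,*
$$\sum_{x\in c}\min_tB^t(x)^2\le\phi(|c|)\sum_t\sum_{i\in I_t}\beta_t(i),\qquad \phi(e)=\min\Big\{\Big(\frac e{\mathbf m}\Big)^{1-1/T},\ \frac{e\min_tm_t}{\mathbf m}\Big\}.$$

A cluster of large residual entries that escapes Step 3 typically has at most about $1/p$ entries. The rate $p$ is chosen so that $\phi(1/p)\le\epsilon$ whenever $p<1$.

### 4.1 Lower Bounds

An algorithm is *passive* if it draws its set of entries independently of the input, from any distribution.

**Theorem 5.** *The following hold even if the output may have any rank. Write $\mathbf n=\prod_tn_t$.*

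- *(a) $N^*\gtrsim\min\{\mathbf n,K/\epsilon\}$.*
- *(b) If every $k_t\ge4$, then $N^*\gtrsim\min\{\mathbf n,\psi K\}$.*
- *(c) If every $k_t\ge2r$ and $n_t\ge2r/\epsilon$, then $N^*\gtrsim\frac r\epsilon\sum_tn_t$.*
- *(d) If $k_1\ge4$, every passive algorithm needs $\Omega(\min\{\mathbf n,n_1K/(k_1\epsilon)\})$ entries.*

In the setting of Corollary 2 with $n$ large, part (d) shows that adaptivity saves a factor of order at least $\mu_0^{T-1}r^{T-2}$.

## 5 Conclusions and Open Problems

Adaptive tensor completion tolerates arbitrary noise, and we have determined its sample complexity in the two standard incoherence models. Three questions remain.

1. What is the complexity when some modes have small $k_t$ and others have intermediate $k_t$? The last term of Theorem 1 can then dominate.
2. Can Step 5 be replaced by a procedure polynomial in $r$ and $1/\epsilon$, if the output may have larger rank?
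3. Can the hidden constants be made polynomial in $T$?

## A Proof of Theorem 1

It suffices to obtain a factor $1+O(\epsilon)$ for $\epsilon$ below a constant depending on $T$. Fix $A\in\mathcal A$ and $E=M-A$. Take any $\rho>\|E\|$ and measure the data in units of $\rho$, so that $\|E\|\le1$. We will show
$$\|M-\hat A\|^2\le\|E\|^2+O(\epsilon).$$
The algorithm does not use $\rho$, so letting $\rho$ decrease to $\|E\|$ gives the theorem.

We invoke Markov's inequality and Fact A a total of $O(T)$ times, conditioning on earlier steps. Choose the constants so that each use fails with probability at most a small $\delta(T)$. All the resulting bounds then hold together with probability at least $0.95$, and the lemmas below are asserted on this event. The deterministic Lemmas 4 and 11 are proved in Appendix D.

### A.1 Thinning

**Lemma 6.** *Let $M=A+E$ be a matrix with $\|E\|\lesssim1$. Suppose the column space $U$ of $A$ has dimension at most $r$ and leverages at most $q/m$. Let $S$ be a sampler of rate $q<1$. Call a sampled row an* outlier *if its row in $SE$ has squared norm above $\gamma$.*

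*Then $\|SE\|\lesssim1$, and there are $O(1/\gamma)$ outliers. Moreover, the following hold simultaneously for all $S'$ obtained by deleting at most $2D$ rows of $S$.*

- *(a) $\|S'u\|^2\ge\|u\|^2/2$ for all $u\in U$.*
- *(b) Suppose $S'$ has no outliers. For any set $J$ of columns and any $V\subset\mathbb R^J$ of dimension at most $r$,*
$$\|S'M_J(I-P_V)\|^2\le\|S'E_J\|^2+O(\epsilon)\quad\Longrightarrow\quad\|M_J(I-P_V)\|^2\le\|E_J\|^2+O(\epsilon).$$

*Proof.* The first two claims follow from $\mathbb E\|SE\|^2=\|E\|^2$. Let $E^\circ$ be $E$ with the rows of squared norm above $\gamma q$ set to zero, and let $W=S^\top S-I$. By (2) and Markov's inequality,
$$\|U^\top WU\|^2\lesssim r/m,\qquad\|U^\top WE\|^2\lesssim1/m,\qquad\|E^{\circ\top}WE^\circ\|^2\lesssim\gamma.$$
Any $2D$ rows of $SU$ have total squared norm at most $2D/m=2\epsilon^2$. So $W'=S'^\top S'-I$ satisfies $\|U^\top W'U\|\lesssim\epsilon$ and $\|U^\top W'E\|\lesssim\epsilon$. This gives (a).

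For (b), write $A_J(I-P_V)=UY$. The hypothesis and (a) give $\|Y\|\lesssim1$. Expanding squares,
$$\|M_J(I-P_V)\|^2-\|E_J\|^2=\|Y\|^2+2\langle U^\top E_J,Y\rangle-\|E_JP_V\|^2,$$
$$\|S'M_J(I-P_V)\|^2-\|S'E_J\|^2=\|S'UY\|^2+2\langle U^\top S'^\top S'E_J,Y\rangle-\|S'E_JP_V\|^2.$$
The first two terms on the right agree up to $O(\epsilon)$. For the third, since $S'$ has no outliers,
$$\|S'E_JP_V\|^2\le\|SE^\circ_JP_V\|^2\le\|E^\circ_JP_V\|^2+\sqrt r\,\|E^{\circ\top}WE^\circ\|\le\|E_JP_V\|^2+O(\epsilon).\qquad∎$$

Apply the lemma to $M^{[t-1]}_{(t)}$ and $S_t$ in each thinned mode. This defines the outliers of that mode. Write $M^{[t]}=A^{[t]}+E^{[t]}$.

**Until Section A.6, $M,A,E$ denote $M^{[T]},A^{[T]},E^{[T]}$.** We have $\|E\|\lesssim1$. By (a), the mode-$t$ subspace $U_t$ of $A$ has leverages at most $1/m_t$. By Markov's inequality, the side lengths satisfy $\bar n_t\lesssim m_tk_t$.

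### A.2 The Rough Fit

**Lemma 7.** *From $O(K\log^2(3r)+r\sum_tn_t)$ entries one can compute a tensor $X$ whose unfoldings have rank at most $r$, with $\|M-X\|\lesssim1$.*

*Proof.* Fix $t$ and work with mode-$t$ unfoldings. The row space of $A$ has leverages at most $m_t/\mathbf m$. Take a row sampler $S$ of rate $C\log(3r)/m_t$ and a column sampler of rate $C\log(3r)m_t/\mathbf m$. For a large constant $C$, Fact A applies to both. Let primes denote column-sampled matrices. Then $\|E'\|,\|SE'\|\lesssim1$.

Read $SM'$, which has $O(K\log^2(3r))$ entries, and let $V$ be its top $r$ right singular subspace. Since $SA'$ has rank at most $r$, we have $\|SM'(I-P_V)\|\le\|SE'\|$. Therefore
$$\|A'(I-P_V)\|\le\sqrt2\,\|SA'(I-P_V)\|\le2\sqrt2\,\|SE'\|\lesssim1.$$
Regress the rows of $M'$ on $V$ with accuracy $1/2$. This reads $O(r)$ fibers and gives a matrix $Z$ of rank at most $r$ with $\|A'-Z\|\lesssim1$. Its column space $\hat U_t$ satisfies
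$$\|(I-P_{\hat U_t})A\|\le\sqrt2\,\|(I-P_{\hat U_t})A'\|\lesssim1.$$

Summing over modes shows that $A$, and hence $M$, is within $O(1)$ of $\bigotimes_t\hat U_t$. Regression on this space with accuracy $1/2$ gives $X$ from $O(r^T)\le O(K)$ entries. ∎

### A.3 Exploration

The surrogate agrees with the data against all low-rank tests, apart from some small hidden clusters.

**Lemma 8.** *There are a tensor $H$ and index sets $Z_t$ with these properties.*

- *(a) $\|\tilde M-A\|\lesssim1$, $\|H\|\lesssim1$ and $\sum_{i\in Z_t}\|P_te_i\|^2\le2\epsilon^2$.*
- *(b) $|\langle M-\tilde M-H,B\rangle|\lesssim\epsilon\|B\|$ for every $B$ whose unfoldings have rank at most $2r$.*
- *(c) The support of $H$ lies in $Z_1\times\dots\times Z_T$. It splits into clusters $c$, no two meeting a common slice, with $\sum_c\phi(|c|)\|H_c\|^2\lesssim\epsilon$.*

*Proof.* Put $\tau^2=1/(\epsilon b)$. Call $x$ *heavy* if $|R(x)|>\tau$, and *light* otherwise. As $\|R\|\lesssim1$, there are $O(\epsilon b)\le b$ heavy entries. Join two heavy entries if they share a slice, and call the connected components *clusters*. The clusters do not depend on $\Omega$.

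Step 3(c) expands a heavy entry whenever one is pending. At some stage, therefore, no heavy entry is pending, and the same is true at the stage chosen in 3(d). At that stage each cluster is of one of two kinds:

- *found*, if all slices through its entries are open;
- *hidden*, if none of those slices is open and the cluster misses $\Omega$.

Write $R=L+H^f+H$ for the light, found and hidden parts. Let $Z_t$ be the set of mode-$t$ indices of hidden entries.

*Part (c).* If $p=1$, then $H=0$. Otherwise $\phi(1/p)\le\epsilon$, by the definition of $\psi$ and the bound $m_t\le n_t/k_t$. Since $\phi(e)\le\max\{1,pe\}\phi(1/p)$, we have $\phi(e)(1-p)^e\le\epsilon$ for all $e$. Thus
$$\mathbb E\sum_{c:\ c\cap\Omega=\emptyset}\phi(|c|)\|R_c\|^2\le\epsilon\|R\|^2,$$
and Markov's inequality gives (c).

*Part (a).* The definition of $P_t$ gives
$$\|(I-P_t)\Lambda_t\|_2^2\le\gamma,\qquad P_t\preceq P_{Y_t}+\gamma^{-1}Q_t\Lambda_tQ_t. \tag{3}$$
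For $i\notin F_t$ we have $\Lambda_tQ_te_i=-\Lambda_tP_{Y_t}e_i$. By Step 3(b),
$$\|P_te_i\|^2\le(1+1/\gamma)\,\ell_i(Y_t)\le2\epsilon^2/b.$$
The set $Z_t$ avoids $F_t$ and has at most $b$ elements, which gives the leverage bound.

Since $\Pi X=X$, we have $M-\Pi M=(I-\Pi)R$. Fact B then gives $\|\tilde M-\Pi M\|\lesssim\epsilon$, and the rest of (a) follows.

*Part (b).* Decompose
$$M-\tilde M-H=(\Pi M-\tilde M)-\Pi H+(I-\Pi)H^f+(I-\Pi)L.$$
The first term has norm $O(\epsilon)$. So does the second, by (a). So does the third, by (3), because $H^f$ is supported on $\prod_tF_t$.

For the last term, fix $t$ and unfold in mode $t$. Call a fiber $f$ *marked* if it contains a light entry of $\Omega$ with priority above $\tau^2$. Fibers are marked independently, with probabilities
$$\pi_f\ge1-\exp(-p\|L_f\|^2/\tau^2).$$
For $L_f\ne0$ this gives $1/\pi_f-1\le\tau^2/(p\|L_f\|^2)$. Set $\hat\Sigma=\sum_{f\text{ marked}}L_fL_f^\top/\pi_f$. Then
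$$\mathbb E\|\hat\Sigma-LL^\top\|^2\le\frac{\tau^2\|L\|^2}{p}\lesssim\gamma^2,\qquad \mathbb E\sum_{f\text{ marked}}\frac{\|R_f\|^2}{\pi_f}\le\|R\|^2.$$
Also, the expected number of entries with priority above $\tau^2$ is at most $\|R\|^2/\tau^2\lesssim\epsilon b$. Apply Markov's inequality to all three quantities. In particular, every entry with priority above $\tau^2$ is a pivot.

A marked fiber therefore has $R_f\in Y_t$. It lies in an open slice of another mode, so its heavy entries are found, and $R_f-L_f$ is supported on $F_t$. By (3), $\|(I-P_t)L_f\|^2\le\gamma\|R_f\|^2$. Hence
$$\|(I-P_t)L\|_2^2\le\|LL^\top-\hat\Sigma\|+\sum_{f\text{ marked}}\frac{\|(I-P_t)L_f\|^2}{\pi_f}\lesssim\gamma.$$
Finally, $I-\Pi=\sum_t(I-P_t)P_1\cdots P_{t-1}$, with each factor acting in its own mode. The mode-$t$ unfolding of $P_1\cdots P_{t-1}B$ has rank at most $2r$. So $|\langle(I-\Pi)L,B\rangle|\lesssim\sqrt{r\gamma}\,\|B\|=\epsilon\|B\|$. ∎

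### A.4 Trimming

**Lemma 9.** *The pair chosen in Step 5 has $\mathrm{gap}_G(\hat A)\le T\epsilon^2$.*

*Proof.* We construct a feasible pair with this gap. Start with $G$ equal to the full box, and put $\tilde E=\tilde M-A$. Let $B\in\mathcal R$ minimize
$$\|\tilde M_G-B\|^2+\gamma\sum_t\operatorname{rank}B_{(t)}.$$
A minimizer exists by lower semicontinuity, and its gap is at most $Tr\gamma=T\epsilon^2$.

Unfold in a thinned mode and take a compact SVD $B=Y\Sigma V^\top$. By (★) and optimality, $B=\tilde M_GP_V$. Removing a singular triple raises the squared error by $\sigma_j^2$ and lowers the penalty by at least $\gamma$. Thus every $\sigma_j^2\ge\gamma$. Now
$$Y=A_GV\Sigma^{-1}+\tilde E_GV\Sigma^{-1}.$$
The second term has operator norm $O(\gamma^{-1/2})$. Since $Y$ is orthonormal, so does the first.

As long as at most $D$ indices have been deleted, the column space of $A_G$ has leverages at most $4/m$, by Lemma 11(a). Each row of the first term then has norm $O((m\gamma)^{-1/2})\le\sqrt\zeta/2$. So if $\ell_i(Y)>\zeta$, slice $i$ of $\tilde E_G$ has squared norm at least $\zeta\gamma/4$.

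Delete such a slice, recompute $B$, and repeat. Since $\|\tilde E\|\lesssim1$, the process stops after $O(1/(\zeta\gamma))=O(r^2/\epsilon^8)<D$ deletions. The final pair is feasible. ∎

### A.5 From the Surrogate to the Data

Let $G_\circ$ be $G$ with all outlier slices removed. This box is used only in the analysis. It omits at most $2D$ indices in each thinned mode.

**Lemma 10.** *The tensor chosen in Step 5 satisfies*
$$\|M_G-\hat A\|\lesssim1,\qquad\|(M-\hat A)_{G_\circ}\|^2\le\|E_{G_\circ}\|^2+O(\epsilon).$$

*Proof.* The first bound follows from Lemmas 8(a) and 9, since $A_G\in\mathcal R$.

*Removing outliers preserves the gap.* Let $B$ be a best fit to $\tilde M$ on $G_\circ$, with squared error $\mathrm{opt}$. In each mode subspace of $\hat A$, the outliers have total leverage $O(\zeta/\gamma)=O(\epsilon^4)$. Lemma 11(b) with $B_0=\hat A$ extends $B$ to $G$ so that it is within $O(\epsilon^2)$ of $\hat A$ on $G\setminus G_\circ$. Comparing $\hat A$ with this extension in Lemma 9 gives
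$$\|(\tilde M-\hat A)_{G_\circ}\|^2\le\mathrm{opt}+O(\epsilon^2). \tag{4}$$
Next use Lemma 11(b) with $B_0=A$ to extend $\hat A$ from $G$ to the whole thinned box, keeping $\|\hat A-A\|\lesssim1$.

*Deviating on hidden slices has a cost.* Let $\mathcal S$ be the union over $t$ of the mode-$t$ slices indexed by $Z_t$. Take $B\in\{A,\hat A\}$. By Lemma 8(a) and Lemma 11(b) with $B_0=\tilde M$, some member of $\mathcal R$ equals $B$ off $\mathcal S$ and is within $O(\epsilon)$ of $\tilde M$ on $\mathcal S$. Its squared error on $G_\circ$ is at least $\mathrm{opt}$, so
$$\|(\tilde M-B)_{G_\circ}\|^2\ge\mathrm{opt}+\|(\tilde M-B)_{G_\circ\cap\mathcal S}\|^2-O(\epsilon^2). \tag{5}$$
For $B=\hat A$, (4) and (5) give $\|(\tilde M-\hat A)_{G_\circ\cap\mathcal S}\|\lesssim\epsilon$.

Put $\Delta=(A-\tilde M)_{G_\circ\cap\mathcal S}$. Using the last bound, (4), (5) for $B=A$, and Lemma 8(b), we obtain
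$$\begin{aligned}\|(M-\hat A)_{G_\circ}\|^2-\|E_{G_\circ}\|^2&=\|(\tilde M-\hat A)_{G_\circ}\|^2-\|(\tilde M-A)_{G_\circ}\|^2+2\langle M-\tilde M,(A-\hat A)_{G_\circ}\rangle\\&\le-\|\Delta\|^2+2\langle H,\Delta\rangle+O(\epsilon).\end{aligned}\tag{6}$$

*That cost offsets the hidden gain.* Let $B^t=((I-P_t)A)_{G_\circ}$. Its mode-$t$ slices lie in the tensor product of the restricted spaces $U_s$, $s\ne t$. These have leverages at most $2/m_s$, by Lemma 11(a).

Since $(I-P_t)\tilde M=0$, on the mode-$t$ slices of $G_\circ$ indexed by $Z_t$ we have $\Delta-B^t=P_t(A-\tilde M)$. By Lemma 8(a), this has norm $O(\epsilon)$ there. Two facts follow.

- On the support of $H$, $|\Delta|$ is at most $\min_t|B^t|$ plus a tensor of norm $O(\epsilon)$.
- Let $\beta_c$ be the sum, over $t$, of the squared norms of the mode-$t$ slices of $B^t$ that meet the hidden cluster $c$. Clusters share no slice, so $\sum_c\beta_c\lesssim\|\Delta\|^2+\epsilon^2$.

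Apply Lemma 4 to each $c\cap G_\circ$. Halving the $m_s$ changes $\phi$ only by a constant factor. By Cauchy–Schwarz and Lemma 8(c),
$$\langle H,\Delta\rangle\lesssim\epsilon+\sum_c\|H_c\|\sqrt{\phi(|c|)\beta_c}\lesssim\epsilon+\sqrt\epsilon\,\|\Delta\|.$$
The right side of (6) is thus at most $-\|\Delta\|^2+O(\sqrt\epsilon)\|\Delta\|+O(\epsilon)\le O(\epsilon)$. ∎

### A.6 Lifting

Let $G^{[t]}$ and $G_\circ^{[t]}$ agree with $G$ and $G_\circ$ in modes $1,\dots,t$, and contain all original indices in the later modes. We show by downward induction that the current $\hat A\in\mathcal R$, defined on $G^{[t]}$, satisfies:

- (i) $\|(M^{[t]}-\hat A)_{G^{[t]}}\|\lesssim1$;
- (ii) $\|(M^{[t]}-\hat A)_{G_\circ^{[t]}}\|^2\le\|E^{[t]}_{G_\circ^{[t]}}\|^2+O(\epsilon)$;
- (iii) its leverages are at most $\zeta$ in each thinned mode $s\le t$.

Lemma 10 and Step 5 give the case $t=T$. The case $t=0$ is the desired error bound. There is nothing to do in an unthinned mode.

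In a thinned mode $t$, write $M=M^{[t-1]}_{(t)}$, and likewise $A$ and $E$. Let $J\supset J_\circ$ be the column sets of the two boxes. Let $V\subset\mathbb R^J$ be the row space of $\hat A_{(t)}$, and let $V_\circ$ be its restriction to $J_\circ$.

By (i) and Lemma 6(a), $\|A_J(I-P_V)\|\lesssim1$. So $N=M_J(I-P_V)$ has norm $O(1)$. By Fact B, the new residual is $N+N'$ with $\|N'\|^2\lesssim\epsilon$. This proves (i) for $t-1$, and (★) gives (iii) and membership in $\mathcal R$.

For (ii), split the new residual on $J_\circ$ into its parts orthogonal to and along $V_\circ$. The orthogonal part is $M_{J_\circ}(I-P_{V_\circ})$. By (ii) and Lemma 6(b), its squared norm is at most $\|E_{J_\circ}\|^2+O(\epsilon)$.

Each column in $J\setminus J_\circ$ has an outlier index in some mode $s<t$. As $V$ lies in the tensor product of the other mode subspaces of $\hat A$, (iii) gives $\|V_{J\setminus J_\circ}\|_2^2\lesssim\zeta/\gamma=\epsilon^4$. Here subscripts select rows of the basis matrix. Since $NV=0$,
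$$\|N_{J_\circ}V_{J_\circ}\|=\|N_{J\setminus J_\circ}V_{J\setminus J_\circ}\|\lesssim\epsilon^2.$$
The singular values of $V_{J_\circ}$ are at least $1/2$, so $\|N_{J_\circ}P_{V_\circ}\|\lesssim\epsilon^2$. The part of the new residual along $V_\circ$ therefore has squared norm $O(\epsilon)$. This proves (ii).

### A.7 Counting Samples

Lemma 7 bounds the cost of Step 2. By Markov's inequality, $|\Omega|\lesssim p\prod_t\bar n_t\lesssim\psi K$.

Since $m_t\le m$ and $p\ge m^{-T}$, we have $b\le(3r/\epsilon)^{O(1)}$. Step 3 opens at most $2Tb+T(r+b)b/(\epsilon^2\gamma)$ slices, each with $O(m^{T-1}K/\min_tk_t)$ entries. Step 4 reads $O(\epsilon^{-2}\prod_t(r+b+|F_t|))$ entries. These two costs total at most $\Gamma K/\min_tk_t$.

Step 6 reads $O(r/\epsilon)$ fibers in each thinned mode. Stopping any run that exceeds the stated total makes the sample bound hold always. ∎

## B Proofs of Corollaries 2 and 3

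Write $k=\mu_0r$. Reading all $n^T$ entries and returning a best fit in $\mathcal R$ always suffices. Also, $\log^2(3r)\le1/\epsilon\le\psi$.

**Corollary 2.** The last term in Theorem 1 is $\Gamma k^{T-1}\le k^T+\Gamma^T$, and $\Gamma^T\le n$ by assumption. Together with Theorem 5(b,c), this gives
$$N^*=\Theta\big(\min\{n^T,\ nr/\epsilon+\psi k^T\}\big).$$
If $n/k\ge\epsilon^{-1/(T-1)}$, then $\psi=\epsilon^{-T/(T-1)}$. Otherwise both $\psi k^T$ and $\epsilon^{-T/(T-1)}k^T$ exceed $n^T$. ∎

**Corollary 3.** The lower bound is Theorem 5(a). Here $\psi=1/\epsilon$, so Theorem 1 gives the upper bound when $k\ge\Gamma$. Suppose $k<\Gamma$. We first make the last mode incoherent.

Unfold in mode $T$, and let $V$ be the row space of $A$. Its leverages are at most $(k/n)^{T-1}$. Take a column sampler $S$ of rate $(C/\epsilon)(k/n)^{T-1}$. By Markov's inequality it selects at most $d=C'k^{T-1}/\epsilon$ fibers. Read them and call their span $W$.

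By Fact A, $V^\top S^\top SV\succeq I/2$. For the analysis, define
$$A'=MS^\top SV(V^\top S^\top SV)^{-1}V^\top,\qquad N=M(I-P_V).$$
Since $NV=0$, (2) and Markov's inequality give
$$\|A'-MP_V\|^2\le4\|NS^\top SV\|^2\lesssim\epsilon\|N\|^2.$$
Thus $\|M-A'\|^2\le(1+O(\epsilon))\|M-A\|^2$. By (★), $A'\in\mathcal A$, and its mode-$T$ subspace lies in the known space $W$.

Replace each mode-$T$ slice $i$ by $c_i=1+\lfloor n\ell_i(W)/d\rfloor$ copies, each scaled by $c_i^{-1/2}$. This is an isometry $\Phi$ into at most $2n$ coordinates, and $\Phi W$ has leverages at most $d/n$. Apply Theorem 1 to $\Phi M$ and $\Phi A'$ with $k_T=2d$, and apply the contraction $\Phi^\top$ to the output.

The total cost is $O(nd+nr/\epsilon)+(3r/\epsilon)^{O(1)}=O(nk^{T-1}/\epsilon)$. With suitable constants, the three extra events fail with total probability at most $0.05$. Rescaling $\epsilon$ completes the proof. ∎

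## C Proof of Theorem 5

All four parts use one construction. Choose a set of entries $\Sigma$, and put $e=\lceil\epsilon|\Sigma|\rceil$ and $\lambda=e/|\Sigma|$. Let $H$ be the indicator of $e$ entries of $\Sigma$. Suppose that $M_0$ and $M_0+\lambda\mathbf 1_\Sigma$ both lie in $\mathcal A$.

On input $M_0$, guarantee (1) forces the output $M_0$. On input $M_0+H$, that output fails: its squared error is $e$, while $M_0+\lambda\mathbf 1_\Sigma$ has squared error $e(1-\lambda)\le(1-\epsilon)e$.

Now let $M_0$ be fixed and $H$ random, with each entry in the support of $H$ with probability at most $\alpha$. Run an $N$-query algorithm on both inputs with the same coins. The runs agree unless the run on $M_0$ reads the support of $H$, which has probability at most $N\alpha$. The failure probability on $M_0+H$ is therefore at least $0.9-N\alpha$, and so
$$N\ge0.8/\alpha.$$
For a passive algorithm the entries read do not depend on the input, so $M_0$ may be random too.

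Put $a_t=\lceil n_t/k_t\rceil\le2n_t/k_t$. Any multiple of the indicator of a box with sides at least $a_t$ lies in $\mathcal A$. Except in (b), the support of $H$ is a uniformly random $e$-subset of $\Sigma$.

**(a)** Take $M_0=0$, and let $\Sigma$ be a uniformly random box with sides $a_t$. Then $\alpha=e/\mathbf n\lesssim1/\mathbf n+\epsilon/K$.

**(b)** Let
$$\theta=\max\big\{(3^T\epsilon)^{1/(T-1)},\ \max_tk_t/n_t\big\}.$$
If $\theta>1$, then $\epsilon$ is bounded below and (a) suffices. Otherwise put $h_t=\lceil\theta a_t\rceil$. Since $\theta a_t\ge1$, we have $h_t\le2\theta a_t$. Also $h_t\le a_t\le n_t/2$.

Let $I_t=\{1,\dots,a_t\}$, and let $J_t$ be a uniformly random $h_t$-subset of its complement. Take
$$\Sigma=\prod_t(I_t\cup J_t)\setminus\prod_tI_t,\qquad M_0=\lambda\mathbf 1_{I_1\times\dots\times I_T}.$$
The size of $\Sigma$ is not random, so $M_0$ is fixed. By convexity,
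$$|\Sigma|\le\big((1+2\theta)^T-1\big)\prod_ta_t\le3^T\theta\prod_ta_t.$$
Hence $\epsilon|\Sigma|\le\theta^T\prod_ta_t\le\prod_th_t$. We may therefore place the support of $H$ uniformly at random inside the corner $J_1\times\dots\times J_T$. Then
$$\alpha=\frac e{\prod_t(n_t-a_t)}\lesssim\frac1{\mathbf n}+\frac{\epsilon\theta}K\lesssim\frac1{\mathbf n}+\frac1{\psi K}.$$

**(c)** Assume $n_1$ is the largest side. In each mode take disjoint sets $I_{1,t},\dots,I_{r,t}$ of size $\lfloor n_t/r\rfloor>n_t/(2r)$. For a large number $\sigma$, let
$$M_0=\sigma\sum_{j=1}^r\mathbf 1_{I_{j,1}\times\dots\times I_{j,T}},\qquad\Sigma=\{i\}\times I_{j,2}\times\dots\times I_{j,T},$$
where the pair $(i,j)$ defining $\Sigma$ is uniform among its $n_1r$ values.

The leverages of $M_0$ are strictly below $k_t/n_t$. Adding $\lambda\mathbf 1_\Sigma$ changes one mode-1 factor by $(\lambda/\sigma)e_i$, so the result stays in $\mathcal A$ for large $\sigma$. Since $|\Sigma|\ge1/\epsilon$, we have $e\le2\epsilon|\Sigma|$. The possible sets $\Sigma$ are disjoint, so $\alpha\le2\epsilon/(n_1r)$.

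**(d)** Take a uniformly random box with sides $a_1+1,a_2,\dots,a_T$. Let $\Sigma$ be a random mode-1 slice of this box, and let $M_0$ equal $\lambda$ on the rest of the box and zero elsewhere. Then $\alpha=e/\mathbf n\lesssim1/\mathbf n+\epsilon k_1/(n_1K)$. ∎

## D Two Consequences of Incoherence

**Proof of Lemma 4.** The space $\bigotimes_{s\ne t}U_s$ has leverages at most $m_t/\mathbf m$. By Cauchy–Schwarz,
$$B^t(x)^2\le\beta_t(x_t)\,m_t/\mathbf m.$$
Choosing the $t$ with smallest $m_t$ and summing over $c$ gives the second term of $\phi$.

For the first term, bound the minimum by the geometric mean and apply Hölder's inequality:
$$\sum_{x\in c}\min_tB^t(x)^2\le\mathbf m^{1/T-1}\sum_{x\in c}\prod_t\beta_t(x_t)^{1/T}\le\Big(\frac{|c|}{\mathbf m}\Big)^{1-1/T}\Big(\prod_t\sum_{i\in I_t}\beta_t(i)\Big)^{1/T}.$$
The last factor is at most $\sum_t\sum_{i\in I_t}\beta_t(i)$. ∎

**Lemma 11.** *Let $G=I_1\times\dots\times I_T$, and let the subspaces $Y_t$ satisfy $\sum_{i\notin I_t}\ell_i(Y_t)\le\eta^2\le1/4$.*

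- *(a) Restricting $Y_t$ to $I_t$ at most doubles each leverage.*
- *(b) Let $B_0\in\bigotimes_tY_t$. Every $B\in\mathcal R$ defined on $G$ has an extension $B'\in\mathcal R$ with*
$$\|(B'-B_0)_{G^c}\|\lesssim\eta\,\|B-(B_0)_G\|.$$

*Proof.* Split the basis matrix $Y_t$ into its rows $Y_{\rm in}$ in $I_t$ and the remaining rows $Y_{\rm out}$. Then $\|Y_{\rm out}\|_2\le\eta$, so $Y_{\rm in}^\top Y_{\rm in}\succeq\frac34I$. This gives (a).

Define $L_tv=(v,\,Y_{\rm out}Y_{\rm in}^+v)$. This map recovers each vector of $Y_t$ from its restriction to $I_t$, and $\|L_t\|_2^2\le1+2\eta^2$. Let $B'=(\bigotimes_tL_t)B$, which lies in $\mathcal R$ and extends $B$. Then
$$B'-B_0=\Big(\bigotimes_tL_t\Big)\big(B-(B_0)_G\big).$$
This tensor equals $B-(B_0)_G$ on $G$. Its squared norm off $G$ is therefore at most $\big((1+2\eta^2)^T-1\big)\|B-(B_0)_G\|^2$, which proves (b). ∎
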